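\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dE}{\dot{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\whM}{\widehat{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}

\title{Topic Modeling via the Noise in the Co-occurrence Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
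Many topic modeling methods see the corpus only through its co-occurrence matrix. The expectation of this matrix does not determine the topics, and for this reason such methods assume anchor words or a similar structure. We show that the \emph{empirical} matrix does determine the topics, with no anchor words, provided that the corpus is not too large. For well conditioned LDA models with a dictionary of size $N$, and $D$ documents of a fixed length, the minimax error of estimating a fixed number of topics from the co-occurrence matrix is of order
\[
\min\big\{1,\ \sqrt{N/D}+\sqrt{D/N^3}\big\}.
\]
This holds for all $D\ge N\log^4N$ outside a window $N^2<D<N^{2+\gamma}$, where $\gamma>0$ is arbitrary. Thus, beyond about $N^2$ documents, more data makes the best possible estimator worse. The rate is attained in polynomial time, by reading the third moments of the model from triangles in the residual of a low rank fit. The lower bound follows from a total variation estimate for general topic models. It shows that above $N^{2+\gamma}$ documents the matrix retains only the law of token triples, and that above $N^3$ documents it retains only the law of pairs.
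\end{abstract}

\section{Introduction}
\label{sec:intro}

One way to make topic modeling scale is to replace the corpus by its co-occurrence matrix $\whM$, whose size does not depend on the number of documents. The Full Dependence Mixture (FDM) method of Fisher, Kozdoba and Mannor \cite{fdm} is built on this idea, as is the algorithm of Arora et al.\ \cite{arora13}. Both treat $\whM$ as a noisy copy of its expectation $M$. Since different sets of topics can share the same $M$, the guarantees for both methods require anchor words, that is, tokens which belong to a single topic. The standard way to avoid such assumptions is to go back to the documents and count triples of tokens \cite{spectral_lda}.

This leaves open what is actually lost when a corpus is replaced by $\whM$. We answer this question by finding the best accuracy that any function of $\whM$ can achieve. The answer cannot be seen from $M$. For a very wide range of corpus sizes the triple statistics are still present in $\whM$, and they are stored in its sampling noise.

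The remainder of this section sets up the model, explains where the triple statistics are found and why they eventually disappear, and summarizes the results.

\subsection{Method Description}
\label{sec:method_desc}

Let $\mathcal X=\{1,\dots,N\}$ be the dictionary. The topics $\mu_1,\dots,\mu_T$ are probability distributions on $\mathcal X$, and form the columns of an $N\times T$ matrix $A$. To generate a document, one draws a weight vector $\theta$ from a fixed distribution on the simplex, and then draws tokens $s_1,\dots,s_\ell$ independently from $\nu=A\theta$. We call this a pLSA model. It is an LDA model \cite{lda} when $\theta$ is Dirichlet. The corpus consists of $D$ independent documents $s^1,\dots,s^D$ of length $\ell\ge3$. As in \cite{fdm}, its co-occurrence matrix is
\begin{equation}
\label{eq:whM}
\whM_{u,v}=\frac1{D\,\ell(\ell-1)}\sum_{d=1}^D\#\{(i,j):\ i\ne j,\ s^d_i=u,\ s^d_j=v\}.
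\end{equation}
The laws of a pair and of a triple of tokens from one document are
\[
M_{u,v}=\E\,\nu(u)\nu(v),\qquad M^{(3)}_{u,v,w}=\E\,\nu(u)\nu(v)\nu(w).
\]
We have $\E\whM=M=A\Theta A^\top$, where $\Theta=\E\,\theta\theta^\top$.

A document containing $u,v,w$ increases the three entries $\whM_{u,v},\whM_{v,w},\whM_{w,u}$ together, so the errors in these entries are dependent. To see the size of the effect, suppose that all tokens have frequency about $1/N$ and write $R=\whM-M$. Then
\begin{equation}
\label{eq:heuristic}
\E\,R_{u,v}R_{v,w}R_{w,u}\approx\frac{c_\ell}{D^2}\,M^{(3)}_{u,v,w},
\qquad c_\ell=\frac{\ell-2}{\ell^2(\ell-1)^2}.
\end{equation}
The standard deviation of this product is about $\sqrt D$ times its mean, so a single triangle tells us nothing. However, there are $N^3$ triangles, and once the span of the topics is known, $M^{(3)}$ has at most $T^3$ free parameters. Averaging should therefore give a relative error of order $\sqrt{D/N^3}$.

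Our algorithm fits a matrix of rank $T$ to $\whM$, which costs an error of order $\sqrt{N/D}$, and then averages the triangles of the residual. Both steps have to use the same data, since a co-occurrence matrix cannot be split into the matrices of two subcorpora.

\subsection{Limits of the Co-occurrence Matrix}

The triangle average fails when $D\gg N^3$. The harder part of the paper shows that every other function of $\whM$ fails as well. There is no paradox in an optimal error that grows with $D$: documents can be discarded before $\whM$ is formed, but not afterwards.

We have to compare two laws on a lattice of dimension about $N^2/2$ in total variation, and there are two obstacles. First, the entries of $\whM$ cannot be changed one at a time, because every document contributes a whole clique. We construct signed combinations of documents which act as a single pair of tokens up to a negligible error. Second, two models with the same $M$ give $\whM$ different covariances. We show that the covariances differ only along directions in which $M$ moves when the topics are perturbed. A small random perturbation of the topics then hides the difference.

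\subsection{Results}

The contributions of the paper are as follows.
\begin{enumerate}
\item For $N\log^4N\le D\ll N^3$, the law of triples of a well conditioned pLSA model can be estimated from $\whM$ in polynomial time. For LDA this yields the topics, with no anchor words and no knowledge of the Dirichlet parameters (Theorem \ref{thm:upper}).
\item Up to an arbitrarily small perturbation of the topics, $\whM$ cannot distinguish models with the same law of pairs when $D\gg N^3$, or models with the same law of triples when $D\ge N^{2+\gamma}$ (Theorem \ref{thm:tv}).
\item The two bounds match, and give the minimax rate stated in the abstract (Theorem \ref{thm:minimax}).
\end{enumerate}
The NeurIPS corpus ($N\approx10^4$, $D\approx2.5\cdot10^5$) and the Twitter corpus ($N\approx1.5\cdot10^4$, $D\approx1.6\cdot10^7$) of \cite{fdm} are both far below $N^3$. Our constants depend on $T$ and $\ell$, however, and we make no claims about empirical performance.

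\section{Literature}
\label{sec:literature}

Recovery of topics from second moments has been studied under the anchor words assumption \cite{arora12,arora13,ding,fdm}, under expansion of the topic supports \cite{expansion}, and for sufficiently scattered topics \cite{anchorfree}. Each of these conditions makes the topics a function of $M$. That $M$ does not suffice in general is shown, for instance, in \cite{ahk}. With anchor words and access to the documents, the minimax rate for fixed $T$ is $\sqrt{N/(D\ell)}$ up to logarithms, in the regimes studied in \cite{bing,kewang}. The estimation of a low rank matrix such as $M$ from sampled pairs is treated in \cite{hkkv,jain}.

LDA can be learned without anchor words from third moments \cite{spectral_lda,tensor}. In those works the third moments are computed from the documents, and the error tends to zero as $D\to\infty$. Our last step, from moments to topics, is an elementary variant of their method. What is new on the algorithmic side is that the third moments are obtained from $\whM$.

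The closest work in terms of technique concerns random graphs. Signed triangle counts were introduced by Bubeck, Ding, Eldan and R\'acz \cite{bder}. They, and independently Jiang and Li \cite{jiangli}, showed that an $N\times N$ Wishart matrix with $D$ degrees of freedom is close to a Gaussian matrix when $D\gg N^3$. Brennan, Bresler and Nagaraj \cite{bbn} found the same threshold for random intersection graphs. Both the triangle statistic and the exponent $3$ thus have precedents in testing one homogeneous model against independent entries. The result in \cite{bbn} for the matrix of intersection sizes assumes, in our notation, that $D\gg N^3$ and that the mean document length is $o(N^{1/2}D^{-1/3})$. The mean length then tends to zero, and most pairs come from documents with two tokens, which supply independent Poisson noise in each entry. No such noise is available for a fixed length $\ell\ge3$. In addition, we compare two inhomogeneous models whose covariances differ.

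For very small corpora one may hope to recover the documents themselves. For a uniformly random $\ell$-uniform hypergraph, the threshold for recovery from the pair counts is at $N^{2\ell/(\ell+1)}$ hyperedges \cite{bgpy}. This is below $N^2$, and so the topics remain recoverable long after that threshold.

Finally, we use the matrix concentration inequality of \cite{bvh}, the Poisson Fock space isometry \cite{lastpenrose}, and an entropy argument for approximate shift invariance of random walks, whose idea goes back to \cite{kv}.

\section{Formal Algorithm Specification}
\label{sec:methods}

For a matrix $B$ with $N$ rows, $B_u$ is row $u$, written as a column vector. We write $|\cdot|$ for the Euclidean norm of a vector or a tensor, and $|\cdot|_1$ for the entrywise $\ell_1$ norm. Let $p=M\one$ be the vector of token frequencies, and let
\[
q_u=\tfrac12\big(p_u+\tfrac1N\big).
\]
We use two conditioning assumptions, with a parameter $\kappa\in(0,1)$:
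\[
(\mathcal R1)\quad\Theta\succeq\kappa I,
\qquad\qquad
(\mathcal R2)\quad\frac1N\sum_u\frac{A_uA_u^\top}{q_u^2}\succeq\kappa I.
\]
The first is a quantitative form of the full rank assumption in \cite{fdm}. The second says that the topics can be told apart on typical tokens, so that $N$ is the effective size of the dictionary. The frequencies may be very uneven, and every topic may give positive mass to every token.

Algorithm \ref{alg:triples} estimates the law of triples. It returns this law in the factored form $\whM^{(3)}=\hat B^{\otimes3}\hat S$, where $\hat B$ is $N\times T$ and $\hat S$ is $T\times T\times T$. Each entry of $\hat S$ is a multiple of a trace $\tr(FRGRHR)$ with $F,G,H$ diagonal. For fixed $T$, the algorithm thus needs one eigendecomposition, a bounded number of $N\times N$ matrix products, and $O(N^2)$ memory.

\begin{algorithm}[tb]
\caption{Triples from Pairs}
\label{alg:triples}
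\begin{algorithmic}[1]
\REQUIRE $\whM$, and the numbers $D,\ell,T,\kappa$.
\STATE Set $\hat q_u=\frac12\big((\whM\one)_u+\frac1N\big)$ and $\hat K=\diag(\hat q)$.
\STATE Let $\hat U\hat U^\top$, with $\hat U\in\RR^{N\times T}$, be the part of $\hat K^{-1/2}\whM\hat K^{-1/2}$ that corresponds to its $T$ largest eigenvalues.
\STATE Set $\hat B=\hat K^{1/2}\hat U$ and $R=\whM-\hat B\hat B^\top$.
\STATE Let $\hat x_u$ be the projection of $\hat B_u/\hat q_u$ on the ball of radius $2/\kappa$.
\STATE Set $\hat\Sigma=\frac1N\sum_u\hat x_u\hat x_u^\top$ and $\hat g_u=\hat\Sigma^{-1}\hat x_u/\hat q_u$.
\STATE With $c_\ell$ as in (\ref{eq:heuristic}), return $\hat B$ and
\[
\hat S=\frac{D^2}{c_\ell N^3}\sum_{u,v,w}R_{u,v}R_{v,w}R_{w,u}\ \hat g_u\otimes\hat g_v\otimes\hat g_w .
\]
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:topics} converts this output into LDA topics. For a symmetric tensor $S$, we denote by $\tr S$ the vector with coordinates $\sum_jS_{ijj}$, and $\operatorname{sym}$ is the average over permutations of the three indices. If a step of either algorithm is undefined, the output is arbitrary.

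\begin{algorithm}[tb]
\caption{LDA Topics from Triples}
\label{alg:topics}
\begin{algorithmic}[1]
\REQUIRE $\hat B,\hat S$ from Algorithm \ref{alg:triples}, with $T\ge3$.
\STATE Set $\hat m=\hat B^\top\one/|\hat B^\top\one|$, $\ \hat I_\perp=I-\hat m\hat m^\top$ and $\hat S_\perp=\hat I_\perp^{\otimes3}\hat S$.
\STATE Set
\[
\hat\rho=\Big(\frac{|\hat S_\perp|^2-|\tr\hat S_\perp|^2}{(T-1)(T-2)}\Big)^{1/2},
\qquad
\hat\omega=\frac{1+\sqrt{1-\hat\rho^2}}{\hat\rho}.
\]
\STATE Apply the tensor power method \cite{tensor} to $\hat m^{\otimes3}+3\operatorname{sym}(\hat m\otimes\hat I_\perp)+\hat S_\perp/\hat\rho$, to obtain eigenpairs $(\hat\lambda_t,\hat o_t)$, $t\le T$.
\STATE Return distributions $\hat\mu_t$ nearest in $\ell_1$ to $\hat B\big(\hat m+\hat\omega(\hat\lambda_t\hat o_t-\hat m)\big)$.
\end{algorithmic}
\end{algorithm}

\section{Consistency and Its Limits}
\label{sec:results}

This section states the three theorems. Throughout, $C$ and $c$ denote positive constants that depend only on $T,\ell,\kappa$, and on the parameters $\gamma,\delta$ where these appear. Topics are compared by the matching distance used in \cite{fdm},
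\[
\err(\mu,\mu')=\min_{\sigma}\frac1T\sum_t|\mu_t-\mu'_{\sigma(t)}|_1,
\]
where $\sigma$ ranges over permutations. Set
\[
r_{N,D}=\sqrt{N/D}+\sqrt{D/N^3}.
\]

We first pass to coordinates in which the topic weights are isotropic. Under $(\mathcal R1)$, let
\begin{equation}
\label{eq:coords}
J=\Theta^{-1/2},\quad B=A\Theta^{1/2},\quad z=J\theta,\quad x_u=B_u/q_u,\quad m=B^\top\one,\quad S=\E z^{\otimes3}.
\end{equation}
Then $\nu(u)=q_u\ip{x_u}z$, $\E zz^\top=I$, $M=BB^\top$ and $M^{(3)}=B^{\otimes3}S$. Since $\ip mz=1$, we have $\E z=\E zz^\top m=m$ and $|m|=1$. Moreover, $\E\theta(t)\ge\Theta_{t,t}\ge\kappa$ implies $\mu_t(u)\le p_u/\kappa$. Hence
\begin{equation}
\label{eq:bounded}
\nu(u)\le2q_u/\kappa,\qquad|x_u|\le2/\kappa,\qquad|z|\le\kappa^{-1/2},\qquad q_u\ge1/(2N).
\end{equation}
For $T\ge3$, let $\mathcal L$ be the class of LDA models that satisfy $(\mathcal R1)$ and $(\mathcal R2)$ and whose Dirichlet parameters lie in $[\kappa,1/\kappa]$.

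\begin{thm}[Recovery]
\label{thm:upper}
Let $D\ge N\log^4N$. For every pLSA model that satisfies $(\mathcal R1)$ and $(\mathcal R2)$, Algorithm \ref{alg:triples} gives
\[
\E\min\big\{1,|\whM^{(3)}-M^{(3)}|_1\big\}\le C\,r_{N,D}.
\]
For every model in $\mathcal L$, Algorithm \ref{alg:topics} then gives $\E\err(\hat\mu,\mu)\le C\,r_{N,D}$.
\end{thm}

The proof is in Section \ref{sec:proof_upper}. For the converse, consider a second pLSA model with $T$ topics $\mu'$ and weights $\theta'$, which satisfies $(\mathcal R1)$ and has the same matrix $M$. Then $A'\Theta'^{1/2}=BO$ for an orthogonal matrix $O$. With $J'=O\Theta'^{-1/2}$ and $z'=J'\theta'$, we have $A'=BJ'$ and $\E z'z'^\top=I$. In these coordinates the two models differ only in the law of the weights. Set
\[
\Delta=|\E z^{\otimes3}-\E z'^{\otimes3}|.
\]
We always have $\Delta\le2\kappa^{-3/2}$. If the topics are linearly independent and the two models have the same law of triples, then $\Delta=0$.

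\begin{thm}[Indistinguishability]
\label{thm:tv}
Let $\gamma>0$, $0<\delta<1$, $N\ge\ell^2$ and $D\ge N^{2+\gamma}$. Consider two pLSA models that satisfy $(\mathcal R1)$ and have the same matrix $M$. There are random sets of topics $\mu^\xi$ and $\mu'^\xi$, with laws that do not depend on $D$, such that
\[
|\mu_t^\xi-\mu_t|_1\le3\delta\quad\text{and}\quad|\mu_t'^\xi-\mu'_t|_1\le3\delta\quad\text{for all }t,
\]
and the following holds. Let $\mathbb P$ be the law of $\whM$ when $\mu^\xi$ is drawn once and the corpus is generated with topics $\mu^\xi$ and the weight distribution of the first model. Define $\mathbb P'$ in the same way from the second model. Then
\begin{equation}
\label{eq:tv}
d_{TV}(\mathbb P,\mathbb P')\le C\Big(\Delta\sqrt{N^3/D}+\sqrt{N^2/D}\Big).
\end{equation}
\end{thm}

The proof is in Sections \ref{sec:graph_sums} and \ref{sec:proof_tv}. When $D/N^3\to\infty$, the right side of (\ref{eq:tv}) tends to zero for every such pair of models. Any estimator based on $\whM$ then has error at least $\frac12\err(\mu,\mu')-3\delta$, with probability at least $\frac12-o(1)$, on some model within $3\delta$ of one of the two. This does not contradict the consistency theorem of \cite{fdm}, because the perturbed topics have no anchor words.

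Finally, define the minimax risk of co-occurrence methods by
\[
\mathcal R_{N,D}=\inf_{\hat\mu}\ \sup_{\mathcal L}\ \E\err\big(\hat\mu(\whM),\mu\big).
\]
The infimum is over all functions of $\whM$, possibly randomized, with no restriction on computation.

\begin{thm}[Minimax Rate]
\label{thm:minimax}
Fix $T\ge3$, $\ell\ge3$, $\gamma>0$ and $0<\kappa\le\kappa_0(T)$, where $\kappa_0(T)>0$ depends only on $T$. Let $N$ be large enough and $D\ge N\log^4N$. If $D\le N^2$ or $D\ge N^{2+\gamma}$, then
\[
c\min\{1,r_{N,D}\}\le\mathcal R_{N,D}\le C\min\{1,r_{N,D}\}.
\]
For the remaining $D$, the upper bound holds as stated and the lower bound holds with an extra factor $N^{-\gamma}$.
\end{thm}

The proof is in Section \ref{sec:proof_minimax}. In particular, for $D=N^\beta$ with a fixed $\beta>1$, the topics can be estimated consistently from $\whM$ if and only if $\beta<3$. The best exponent is $\beta=2$, where the error is of order $N^{-1/2}$.

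\section{Conclusions}

We have determined how accurately topics can be learned from a co-occurrence matrix. Below $N^3$ documents the matrix carries the law of triples in its residual, which is the part that a low rank fit discards, and LDA topics can be recovered without anchor words. Above $N^3$ documents this information is lost, and a structural assumption that identifies the topics from $M$ is needed. We have not determined the dependence on $T$ and $\ell$, or the exact order of the risk when $D$ is just above $N^2$, and we have treated only documents of equal length. It would also be interesting to know which moments of order four and higher survive when $D\ll N^2$.

\appendix
\newpage
\begin{center}
{\Large\textbf{Topic Modeling via the Noise in the Co-occurrence Matrix -- Supplementary Material}}
\end{center}

\section{Outline}

Section \ref{sec:triangle} analyzes the triangle statistic with deterministic weights, and Section \ref{sec:proof_upper} deduces Theorem \ref{thm:upper}. Section \ref{sec:graph_sums} develops a general total variation estimate for pair counts, which is applied in Section \ref{sec:proof_tv} to prove Theorem \ref{thm:tv}. These two parts can be read independently. They are combined in Section \ref{sec:proof_minimax}.

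\section{The Triangle Statistic}
\label{sec:triangle}

In this section and the next, $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_{\rm nuc}$ are the operator, Frobenius and nuclear norms. We assume $(\mathcal R1)$ and $D\ge N\log^4N$, with $N$ large. Set
\[
\eps=\sqrt{N/D},\qquad K=\diag(q),\qquad W=K^{-1/2}(\whM-M)K^{-1/2}.
\]
For one document $s$, let
\[
y_i=e_{s_i}/\sqrt{q_{s_i}},\qquad Y=\frac1{\ell(\ell-1)}\sum_{i\ne j}y_iy_j^\top,\qquad X=Y-\E Y.
\]
Then $W=\frac1D\sum_dX_d$, where the $X_d$ are independent copies of $X$. For every fixed matrix $\Phi$,
\begin{equation}
\label{eq:basic}
\norm Y_{\rm nuc}\le2N,\qquad
\norm{\E Y}_{\rm nuc}\le C,\qquad
\|\E X^2\|\le4N,\qquad
\E\,(\tr X\Phi)^2\le C\norm\Phi_F^2.
\end{equation}
The first bound holds because $|y_i|^2\le2N$. For the second, $\E Y$ is positive semidefinite with trace $\sum_uq_u|x_u|^2$. For the third, convexity gives, for a unit vector $g$,
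\[
\E|Xg|^2\le\E|Yg|^2\le2N\,\E\ip{y_1}g^2=2N\sum_up_ug_u^2/q_u\le4N.
\]
For the fourth, $\E(\tr X\Phi)^2\le\E(y_1^\top\Phi y_2)^2=\sum_{u,v}M_{u,v}\Phi_{u,v}^2/(q_uq_v)$, and $M_{u,v}\le Cq_uq_v$ by (\ref{eq:bounded}).

\begin{lem}
\label{lem:event}
With probability at least $1-C/N$, we have $\norm W\le C\eps$ and $\frac12\le\hat q_u/q_u\le2$ for all $u$.
\end{lem}

\begin{proof}
We use the following bound from \cite[Section 2.3]{bvh}. Let $W$ be a sum of independent centered symmetric $N\times N$ matrices of norm at most $L$. Let $\sigma^2=\|\E W^2\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $W$. Then, with probability at least $1-CNe^{-h}$,
\[
\norm W\le2\sigma+C\big(v^{1/2}\sigma^{1/2}\log^{3/4}N+vh^{1/2}+L^{1/3}\sigma^{2/3}h^{2/3}+Lh\big).
\]
By (\ref{eq:basic}), $\sigma\le2\eps$, $v\le C\eps/\sqrt N$ and $L\le C\eps^2$. Taking $h=2\log N$ and using $\eps\le\log^{-2}N$ gives the first claim. Next, $(\whM\one)_u$ is an average of $D$ independent variables in $[0,1]$ with mean $p_u\le2q_u$. By Bernstein's inequality, it differs from $p_u$ by more than $q_u$ with probability at most $2e^{-cDq_u}\le2e^{-cD/N}$. A union bound completes the proof.
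\end{proof}

For $f,g,h\in\RR^N$, with corresponding diagonal matrices $F,G,H$, define the symmetric trilinear form
\[
\Psi(f,g,h)=\frac{D^2}{N^3}\tr(FWGWHW).
\]
Write also $\bar f(z)=\frac1N\sum_uf_u\ip{x_u}z$.

\begin{lem}
\label{lem:triangle}
For deterministic $f,g,h\in[-1,1]^N$,
\begin{align}
\big|\E\Psi(f,g,h)-c_\ell\,\E\,\bar f(z)\bar g(z)\bar h(z)\big|&\le C/N,\label{eq:mean}\\
\operatorname{Var}\Psi(f,g,h)&\le C(D/N^3+1/D),\label{eq:var}\\
\E\sum_u\Psi(e_u,g,h)^2&\le C(D/N^3+1/N).\label{eq:grad}
\end{align}
\end{lem}

\begin{proof}
We have
\begin{equation}
\label{eq:triple_sum}
DN^3\,\Psi(f,g,h)=\sum_{a,b,c\le D}\tr(FX_aGX_bHX_c),
\end{equation}
and only the terms with $a=b=c$ have nonzero mean. Hence $\E\Psi=N^{-3}\E\tr(FXGXHX)$. By (\ref{eq:basic}), replacing $X$ by $Y$ changes this trace by $O(N^2)$. Now $\tr(FYGYHY)$ is the average, over $i_1\ne j_1$, $i_2\ne j_2$, $i_3\ne j_3$, of
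\[
\ip{y_{j_3}}{Fy_{i_1}}\ip{y_{j_1}}{Gy_{i_2}}\ip{y_{j_2}}{Hy_{i_3}}.
\]
Each factor is at most $2N$ in absolute value. A factor with two different indices has expected absolute value at most $\sum_uM_{u,u}/q_u\le C$, so a product containing such a factor has mean $O(N^2)$. The other products have $j_3=i_1$, $j_1=i_2$, $j_2=i_3$, with $i_1,i_2,i_3$ distinct. They form a fraction $c_\ell$ of all products, and each has mean
\[
\E\,\frac{f_{s_1}g_{s_2}h_{s_3}}{q_{s_1}q_{s_2}q_{s_3}}=N^3\,\E\,\bar f(z)\bar g(z)\bar h(z).
\]
This proves (\ref{eq:mean}).

For the variance, split (\ref{eq:triple_sum}) according to which indices coincide.

\emph{Distinct indices.} These terms are uncorrelated unless their index sets agree. By (\ref{eq:basic}), each has second moment at most
\[
C\,\E\norm{X_2HX_3}_F^2\le C\|\E X^2\|\,\E\norm X_F^2\le CN^3.
\]
Their sum has variance at most $CD^3N^3$.

\emph{Exactly two equal indices.} By cyclicity of the trace we may take $a=b\ne c$. Let $\Omega=\E XGX$, so that $\norm\Omega\le\|\E X^2\|$ and $\norm\Omega_F^2\le CN^3$. The sum $(D-1)\sum_c\tr(F\Omega HX_c)$ has variance at most $CD^3N^3$. The remaining terms $\tr(F(X_aGX_a-\Omega)HX_c)$ are uncorrelated unless their index sets agree, and each has second moment at most $CN^4$. They contribute at most $CD^2N^4\le CD^3N^3$.

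\emph{Three equal indices.} These terms are independent and bounded by $CN^3$, so they contribute at most $CDN^6$.

Dividing by $D^2N^6$ gives (\ref{eq:var}). Averaging (\ref{eq:var}) over all $f\in\{\pm1\}^N$ shows that $\sum_u\operatorname{Var}\Psi(e_u,g,h)$ obeys the same bound. Finally,
\[
|\E\Psi(e_u,g,h)|\le N^{-3}\,\E\big[\norm X|Xe_u|^2\big]\le C/N,
\]
and (\ref{eq:grad}) follows.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
\label{sec:proof_upper}

Write $r=r_{N,D}$, and note that $r\ge2N^{-1/2}$. We may assume that $r$ is below a small constant, since otherwise there is nothing to prove. We work on the event $\mathcal E$ of Lemma \ref{lem:event}. Its complement adds at most $C/N$ to each expectation in the theorem.

\paragraph{The low rank fit.}
Let $\Sigma=\frac1N\sum_ux_ux_u^\top$. By $(\mathcal R1)$ and $(\mathcal R2)$, $\Sigma\succeq\kappa^2I$. Let $U=\hat K^{-1/2}B$. Then
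\[
U^\top U\succeq\tfrac12\sum_uq_ux_ux_u^\top\succeq\tfrac14\Sigma,
\qquad
\|\hat K^{-1/2}\whM\hat K^{-1/2}-UU^\top\|\le2\norm W.
\]
By Weyl's inequality, $\hat U$ is well defined and $\|\hat U\hat U^\top-UU^\top\|\le4\norm W$. This difference has rank at most $2T$. Therefore
\begin{equation}
\label{eq:resid}
\|K^{-1/2}RK^{-1/2}-W\|_{\rm nuc}\le C\eps.
\end{equation}
By \cite[Lemma 5.4]{tu}, there is an orthogonal matrix $O$ with
\[
\|\hat UO-U\|_F\le C\,\|\hat U\hat U^\top-UU^\top\|_F/\sigma_{\min}(U)\le C\eps.
\]
Replacing $\hat U$ by $\hat UO$ only changes the basis of $\RR^T$ in which the algorithms work, and does not change $R$ or $\whM^{(3)}$. We may thus take $O=I$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:B_err}
\sum_u|\hat B_u-B_u|\le\|\hat U-U\|_F\le C\eps.
\end{equation}

Since $x_u$ lies in the ball of Step 4,
\[
|\hat x_u-x_u|\le|\hat B_u-B_u|/\hat q_u+|x_u|\,|q_u/\hat q_u-1|.
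\]
Also, $\sum_u(\hat q_u-q_u)^2/q_u=\frac14|W\sqrt q|^2\le C\eps^2$. Using $1/N\le2\hat q_u$, we obtain $\frac1N\sum_u|\hat x_u-x_u|^2\le C\eps^2$, and hence $\|\hat\Sigma-\Sigma\|\le C\eps$. Put $f_u=\Sigma^{-1}x_u$ and $\hat f_u=q_u\hat g_u$. It follows that
\begin{equation}
\label{eq:f_err}
|f_u|\le C,\qquad|\hat f_u|\le C,\qquad\sum_u|\hat f_u-f_u|^2\le CN\eps^2.
\end{equation}

\paragraph{The third moment.}
For $i\le T$, let $f^i,\hat f^i\in\RR^N$ be the vectors of $i$-th coordinates of the $f_u$ and $\hat f_u$. By definition, $c_\ell\hat S_{ijk}$ equals $\Psi(\hat f^i,\hat f^j,\hat f^k)$ with $W$ replaced by $K^{-1/2}RK^{-1/2}$. By (\ref{eq:resid}) and $\norm W\le C\eps$, this replacement changes the value by at most
\[
C\eps^3D^2/N^3=C\sqrt{D/N^3}.
\]
Now write $\hat f=f+(\hat f-f)$ in each argument of $\Psi$, and expand.

A term with at least two differences is bounded by using the Frobenius norm for two of them and the operator norm for all the other factors. By (\ref{eq:f_err}), it is at most
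\[
C\,\frac{D^2}{N^3}\cdot N\eps^2\cdot\eps^3=C\eps.
\]
A term with one difference, say in the first argument, is at most
\[
C\sqrt N\eps\,\Big(\sum_u\Psi(e_u,f^j,f^k)^2\Big)^{1/2}.
\]
By (\ref{eq:grad}), this has expectation at most $C(N^{-1/2}+\eps)$. Neither bound requires $\hat f$ to be independent of $W$.

For the term with no difference, note that $\frac1N\sum_uf_u\ip{x_u}z=z$. Thus (\ref{eq:mean}) and (\ref{eq:var}) give $\E|\Psi(f^i,f^j,f^k)-c_\ell S_{ijk}|\le Cr$. Altogether,
\begin{equation}
\label{eq:S_err}
\E\big[|\hat S-S|\,1_{\mathcal E}\big]\le Cr.
\end{equation}
Since $\sum_u|B_u|\le2/\kappa$, (\ref{eq:B_err}) gives $|\whM^{(3)}-M^{(3)}|_1\le C(|\hat S-S|+\eps)$ on $\mathcal E$. This proves the first claim.

\paragraph{The topics.}
Let $\theta\sim Dir(a)$, and set $a_0=\sum_ta_t$, $\pi_t=a_t/a_0$ and $\omega=\sqrt{a_0+1}$. Let $J_t$ be the columns of $J$, and $v_t=(J_t-m)/\omega$. Then $v_t\perp m$, $\sum_t\pi_tv_t=0$, and $\mu_t=B(m+\omega v_t)$.

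The second and third central moments of $Dir(a)$ are those of a random vertex of the simplex with law $\pi$, multiplied by $1/(a_0+1)$ and by $2/((a_0+1)(a_0+2))$ respectively. With $I_\perp=I-mm^\top$ and $S_\perp=I_\perp^{\otimes3}S=\E(z-m)^{\otimes3}$, this says that
\[
I_\perp=\sum_t\pi_tv_tv_t^\top,\qquad
S_\perp=\rho\sum_t\pi_tv_t^{\otimes3},\qquad
\rho=\frac{2\omega}{\omega^2+1}.
\]
The $T$ vectors $o_t=\sqrt{\pi_t}(m+v_t)$ thus satisfy $\sum_to_to_t^\top=I$, so they are orthonormal. Hence $\ip{v_t}{v_t}=1/\pi_t-1$, and $\ip{v_t}{v_{t'}}=-1$ for $t\ne t'$. It follows that
\[
|S_\perp|^2=\rho^2\Big(\sum_t\pi_t^{-1}-3T+2\Big),\qquad
|\tr S_\perp|^2=\rho^2\Big|\sum_tv_t\Big|^2=\rho^2\Big(\sum_t\pi_t^{-1}-T^2\Big).
\]
The difference is $\rho^2(T-1)(T-2)$. So, on the exact input $(B,S)$, Step 2 of Algorithm \ref{alg:topics} returns $\rho$ and $\omega$. The tensor of Step 3 is then
\[
\sum_t\pi_t(m+v_t)^{\otimes3}=\sum_t\lambda_to_t^{\otimes3},\qquad\lambda_t=\pi_t^{-1/2},
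\]
and Step 4 returns the topics, because $\lambda_to_t-m=v_t$.

On the class $\mathcal L$ we have $c\le\rho\le1-c$ and $1\le\lambda_t\le C$. Steps 1 and 2 are therefore Lipschitz near the exact input. If $\eps'=|\hat S-S|+r$ is below a small constant, then $\hat m$, $\hat\omega$ and the tensor of Step 3 have errors at most $C\eps'$.

We now apply \cite[Theorem 5.1]{tensor}. It states that, given a symmetric tensor within $\eps''\le c\min_t\lambda_t/T$ of $\sum_t\lambda_to_t^{\otimes3}$ in operator norm, the power method with restarts returns $|\hat\lambda_t-\lambda_t|\le5\eps''$ and $|\hat o_t-o_t|\le8\eps''/\lambda_t$, up to a permutation. Its failure probability can be made at most $1/N$ in polynomial time. Together with (\ref{eq:B_err}), this gives $\err(\hat\mu,\mu)\le C\eps'$. The same bound is trivial when $\eps'$ is not small. Taking expectations and using (\ref{eq:S_err}) completes the proof. \qed

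\section{Graph Sums and Total Variation}
\label{sec:graph_sums}

In this section $q$ is any distribution on $\mathcal X$ with $q_u\ge1/(2N)$ for all $u$, and $N\ge\ell^2$.

Let $\mathcal P$ be the set of unordered pairs of tokens, with repetition allowed. For a document $s\in\mathcal X^\ell$, let $b(s)\in\ZZ^{\mathcal P}$ count the pairs $\{s_i,s_j\}$, $i<j$. Observing $\whM$ is equivalent to observing $\sum_db(s^d)$.

We identify a finite signed measure on $\ZZ^{\mathcal P}$ with its generating function in variables $\zeta_{uv}=\zeta_{vu}$, and we write $\tau_{uv}=\zeta_{uv}-1$. Convolution becomes multiplication, and the point mass at $b(s)$ becomes
\[
Z_s=\prod_{i<j}(1+\tau_{s_is_j}).
\]
In this section and the next, $\norm F$ is the $\ell_1$ norm of the measure $F$, that is, of its coefficients in the variables $\zeta$. It satisfies $\norm{FG}\le\norm F\norm G$. Let
\[
Q=\E_{s\sim q^{\otimes\ell}}Z_s,\qquad\Pi_n=e^{n(Q-1)},\qquad\norm F_n=\norm{F\,\Pi_n}.
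\]
Thus $\Pi_n$ is the law of the pair counts of a Poisson$(n)$ number of documents drawn from $q^{\otimes\ell}$. Note that $\norm{FG}_n\le\norm F\norm G_n$.

All graphs below are simple and have no isolated vertices. A graph $G$ has $v(G)$ vertices and $e(G)$ edges. Label its vertices by independent tokens $w_i\sim q$. For a function $f$ of the labels, define the \emph{graph sum}
\[
[G,f]=\E_w\Big[f(w)\prod_{ij\in G}\tau_{w_iw_j}\Big],
\]
and let $\norm f_2^2=\E_wf(w)^2$. The next proposition says that, after convolution with a corpus, each edge of a graph sum contributes a factor $\sqrt{N^2/D}$ and each vertex a factor $N^{-1/2}$.

\begin{prop}
\label{prop:graph}
Let $D\ge N^{2+\gamma}$, and let $P$ be a probability measure with $P\ge c_0Q$, where $0<c_0<1$. Let $F$ be a linear combination of monomials $Z_s$, or a linear combination of monomials $Z_sZ_{s'}$. Suppose that, as a polynomial in $\tau$, $F=\sum_i[G_i,f_i]$ with nonempty graphs $G_i$. If $D/N^2$ exceeds a large enough constant, then
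\[
\norm{FP^{D-2}}\le C\sum_i\norm{f_i}_2\,N^{-v(G_i)/2}\Big(\frac{N^2}D\Big)^{e(G_i)/2}
+\frac C{D^3}\Big(\norm F+\sum_i\norm{f_i}_2\Big).
\]
The constants depend only on $\ell,\gamma,c_0$ and the largest size of the graphs.
\end{prop}

The proof uses four lemmas. In the last three we assume that $n/N^2$ exceeds a large enough constant, and write
\[
\eta=\sqrt{N^2\log n/n}.
\]

\begin{lem}
\label{lem:fock}
Let $s^1,\dots,s^j$ be independent documents with law $q^{\otimes\ell}$. For every function $h$,
\[
\Big\|\E\Big[h(s^1,\dots,s^j)\prod_{i\le j}(Z_{s^i}-1)\Big]\Big\|_n\le\sqrt{j!\,\E h^2/n^j}.
\]
\end{lem}

\begin{proof}
Let $\mathcal N$ be a Poisson process of documents with intensity $nq^{\otimes\ell}$. For a test function $\phi:\ZZ^{\mathcal P}\to[-1,1]$, put $\Phi(\mathcal N)=\phi(\sum_{s\in\mathcal N}b(s))$. Let $\nabla_s\Phi$ be the change in $\Phi$ when $s$ is added to $\mathcal N$, and let $\Phi_j(s^1,\dots,s^j)=\E_{\mathcal N}\nabla_{s^1}\cdots\nabla_{s^j}\Phi$. The integral of $\phi$ against the measure in question, convolved with $\Pi_n$, is $\E[h\Phi_j]$. The Fock space isometry \cite[Theorem 1.1]{lastpenrose} states that
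\[
\sum_{j\ge0}\frac{n^j}{j!}\,\E\Phi_j^2=\E\Phi^2.
\]
The right side is at most $1$, and the lemma follows by the Cauchy--Schwarz inequality.
\end{proof}

Lemma \ref{lem:fock} is too weak for a single fixed document, where $\E h^2$ can be of order $N^\ell$. The next lemma covers this case. It uses the fact that only pair counts are observed.

\begin{lem}
\label{lem:shift}
For every document $s$, $\norm{Z_s-1}_n\le C\eta$. Consequently, for every fixed $k$ and all documents $s^1,\dots,s^k$,
\begin{equation}
\label{eq:kfold}
\Big\|\prod_{i\le k}(Z_{s^i}-1)\Big\|_n\le C_k\eta^k.
\end{equation}
\end{lem}

\begin{proof}
The second claim follows from the first because $\Pi_n=(\Pi_{n/k})^k$. Since $q_u\ge1/(2N)$, the measure $\Pi_n$ is the convolution of a probability measure with the measure $\Pi_{n/2^\ell}$ of the uniform distribution. We may therefore assume that $q$ is uniform.

Let $s^1,\dots,s^j$ be independent uniform documents, and let $\Xi=\sum_ib(s^i)$. The vector $\Xi$ has at most $N^2$ coordinates, each an integer between $0$ and $\ell^2j$. By independence and symmetry, the mutual information satisfies
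\[
j\,I(s^1;\Xi)\le I(s^1,\dots,s^j;\Xi)\le N^2\log(1+\ell^2j).
\]
By Pinsker's inequality,
\[
\E_s\norm{(Z_s-Q)Q^{j-1}}\le\sqrt{2N^2\log(1+\ell^2j)/j}.
\]
Average this over $j-1\sim{\rm Poisson}(n)$, which is at least $n/2$ with probability at least $1-4/n$. We get $\E_s\norm{Z_s-Q}_n\le C\eta$. By Lemma \ref{lem:fock}, $\norm{Q-1}_n\le n^{-1/2}$. Hence $\E_s\norm{Z_s-1}_n\le C\eta$.

Call a document \emph{proper} if its tokens are distinct. By symmetry, $\norm{Z_s-1}_n$ is the same for all proper documents, and these have total probability at least $\frac12$. This proves the claim for proper documents.

The function $b\mapsto\|\zeta^b-1\|_n$ on $\ZZ^{\mathcal P}$ is even and subadditive. The bound $C\eta$ thus passes to bounded integer combinations. Consider a document $(u,u,y)$, where $y$ consists of $\ell-2$ distinct tokens other than $u$, and let $y'$ be another such sequence. The function
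\[
g(s_1,s_2)=b(s_1,s_2,y)-b(s_1,s_2,y')
\]
is a sum of a function of $s_1$ and a function of $s_2$. So $g(u,u)=g(u,v)+g(v',u)-g(v',v)$. If $v\ne v'$ are new tokens, the right side involves only proper documents. Hence $\|Z_{(u,u,y)}-Z_{(u,u,y')}\|_n\le C\eta$. For a fixed $u$, the set of all documents $(u,u,y')$ has probability at least $1/(2N^2)$. Lemma \ref{lem:fock}, applied to its normalized indicator, gives
\[
\|\E_{y'}Z_{(u,u,y')}-1\|_n\le\sqrt{2N^2/n}.
\]
This proves the claim for $(u,u,y)$.

Finally, let $s$ be arbitrary, and choose a proper document $s'$ that has no token in common with $s$. For a set $\Lambda$ of positions, let $s^\Lambda$ agree with $s$ on $\Lambda$ and with $s'$ elsewhere. Since $b$ is a sum of functions of two positions, M\"obius inversion gives
\[
b(s)=\sum_{|\Lambda|\le2}\ \sum_{\Lambda'\subseteq\Lambda}(-1)^{|\Lambda\setminus\Lambda'|}\,b(s^{\Lambda'}).
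\]
Up to the order of tokens, every document on the right is of one of the two kinds already treated.
\end{proof}

A single pair cannot be added to a corpus by adding and removing documents. The next lemma provides an approximate substitute. It is proved by a computation on a bounded set of placeholders for tokens, so that the constants do not depend on $N$.

For a finite set $V$ of placeholders, take variables $\tau_{ij}$ indexed by the two-element subsets of $V$. For an $\ell$-element subset $\sigma\subseteq V$, let $Z_\sigma=\prod_{\{i,j\}\subseteq\sigma}(1+\tau_{ij})$. A labeling $w:V\to\mathcal X$ defines a substitution $\tau_{ij}\mapsto\tau_{w_iw_j}$, which we denote by $g\mapsto g^w$. It is a ring homomorphism, it does not increase $\norm\cdot$, and it maps each $Z_\sigma$ to some $Z_s$.

On $V=\{1,\dots,\ell+2\}$ there are numbers $\alpha_\sigma$ such that, for every two-element subset $e$,
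\begin{equation}
\label{eq:alpha}
\sum_{\sigma\supseteq e}\alpha_\sigma=\begin{cases}1&\text{if }e=\{1,2\},\\0&\text{otherwise.}\end{cases}
\end{equation}
Indeed, take $\alpha_\sigma=\alpha_{|\sigma\cap\{1,2\}|}$. Then (\ref{eq:alpha}) is the triangular system
\[
\tbinom\ell2\alpha_2=1,\qquad
\tbinom{\ell-1}2\alpha_2+(\ell-1)\alpha_1=0,\qquad
\tbinom{\ell-2}2\alpha_2+2(\ell-2)\alpha_1+\alpha_0=0.
\]

\begin{lem}
\label{lem:virtual}
Fix $k\ge2$. There are signed measures $\tilde\tau_{uv}=\tilde\tau_{vu}$ with $\norm{\tilde\tau_{uv}}\le C_k$ such that
\begin{enumerate}
\item[(i)] every product of $k$ of them has $\norm\cdot_n\le C_k\eta^k$;
\item[(ii)] for every document $s$, $\ \big\|Z_s-\prod_{i<j}(1+\tilde\tau_{s_is_j})\big\|_n\le C_k\eta^k$.
\end{enumerate}
\end{lem}

\begin{proof}
For a set $V$ of placeholders, let $\mathcal A$ be the algebra generated by the $Z_\sigma^{\pm1}$, and let $\mathcal I$ be its ideal generated by the $Z_\sigma-1$. We first show that
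\begin{equation}
\label{eq:ideal}
g\in\mathcal A\ \text{ and }\ g=O(|\tau|^k)\text{ as }\tau\to0
\quad\Longrightarrow\quad
\norm{g^w}_n\le C_g\eta^k\ \text{ for every }w.
\end{equation}
The exponent vectors of the $Z_\sigma$ generate a lattice. Let $b_1,\dots,b_j$ be a basis of it. Then $\mathcal A$ is the ring of Laurent polynomials in $\zeta^{b_1},\dots,\zeta^{b_j}$, and $\mathcal I$ is the ideal of those that vanish at $(1,\dots,1)$. The $b_i$ are linearly independent, so the map $\tau\mapsto(\zeta^{b_i})_i$ is a submersion at $0$. Hence $g$, as a Laurent polynomial in the $\zeta^{b_i}$, vanishes to order $k$ at $(1,\dots,1)$. After multiplying by a monomial to clear denominators, Taylor's formula shows that $g\in\mathcal I^k$. Thus $g$ is a finite sum of products of an element of $\mathcal A$ and $k$ factors $Z_\sigma-1$. Now (\ref{eq:ideal}) follows from (\ref{eq:kfold}).

By (\ref{eq:alpha}), on $V=\{1,\dots,\ell+2\}$ we have $\tau_{12}=\prod_\sigma Z_\sigma^{\alpha_\sigma}-1$ near $\tau=0$. Expand the right side as a power series in the quantities $Z_\sigma-1$, and let $g$ be the sum of the terms of degree less than $k$. Then $g\in\mathcal I$, $g=\tau_{12}+O(|\tau|^k)$, and $g$ is symmetric in the placeholders $1$ and $2$. Define $\tilde\tau_{uv}=g^w$, where $w_1=u$, $w_2=v$, and all other placeholders are labeled by the token $1$. The norm bound is clear, and (i) follows from $g\in\mathcal I$ and (\ref{eq:kfold}).

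For (ii), take $V=\sigma_0\cup V'$, where $\sigma_0=\{1,\dots,\ell\}$ and $V'$ consists of $\ell$ further placeholders. For $i<j$ in $\sigma_0$, let $g_{ij}$ be the copy of $g$ on $\{i,j\}\cup V'$. Then
\[
Z_{\sigma_0}-\prod_{i<j\le\ell}(1+g_{ij})=O(|\tau|^k).
\]
Apply (\ref{eq:ideal}), labeling $\sigma_0$ by $s$ and $V'$ by the token $1$.
\end{proof}

For a polynomial $F$ in $\tau$, let $F^\sim$ be the result of substituting $\tilde\tau$ for $\tau$.

\begin{lem}
\label{lem:graph}
For every nonempty graph $G$ and every $f$,
\[
\norm{[G,f]^\sim}_n\le C_{G,k}\norm f_2\Big(N^{-v(G)/2}(N^2/n)^{e(G)/2}+\eta^k\Big).
\]
\end{lem}

\begin{proof}
We use downward induction on $e(G)$. If $e(G)\ge k$, the claim follows from Lemma \ref{lem:virtual}(i). For the induction step, label $\{1,\dots,\ell+2\}$ independently from $q$, and set
\[
L_{uv}=\sum_\sigma\alpha_\sigma\,\E\big[Z_\sigma^w-1\ \big|\ w_1=u,\,w_2=v\big].
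\]
Apply Lemma \ref{lem:virtual}(ii) to each $Z_\sigma^w$ and expand the products. By (\ref{eq:alpha}), the linear terms add up to $\tilde\tau_{uv}$. So, up to an error $O(\eta^k)$ in $\norm\cdot_n$,
\begin{equation}
\label{eq:L}
L_{uv}=\tilde\tau_{uv}+\sum_H\beta_H\,\E\Big[\prod_{ij\in H}\tilde\tau_{w_iw_j}\ \Big|\ w_1=u,\,w_2=v\Big].
\end{equation}
Here $H$ ranges over graphs on subsets of $\{1,\dots,\ell+2\}$ with at least two edges, and the numbers $\beta_H$ depend only on $\ell$.

Multiply (\ref{eq:L}) over the edges of $G$, and average against $f$. Up to an error $O(\norm f_2\eta^k)$, the measure
\[
\Omega=\E_w\Big[f(w)\prod_{ij\in G}L_{w_iw_j}\Big]
\]
equals $[G,f]^\sim$ plus a bounded combination of terms $[G',f']^\sim$. Each $G'$ is obtained by replacing one or more edges of $G$ by graphs $H$, using new vertices for the placeholders $3,\dots,\ell+2$. A replacement increases the number of edges. It also increases the number of vertices, since the two endpoints of the edge are exchanged for the vertices of $H$, of which there are at least three. The function $f'$ is $f$ averaged over the labels of any vertices that became isolated, so $\norm{f'}_2\le\norm f_2$. Since $n\ge N^2$, all these terms satisfy the required bound by induction.

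It remains to bound $\Omega$. Each summand of $L_{w_iw_j}$ is an average of $Z_s-1$ over documents in which zero, one or two tokens are prescribed. Hence $\Omega$ is a bounded combination of measures of the form in Lemma \ref{lem:fock}, with one document $s^e$ for each edge $e$ of $G$, and with
\[
h=\E_w\Big[f(w)\prod_{e\in G}\ \prod_{i\in\Lambda_e}\frac{1\{s^e_{\iota(e,i)}=w_i\}}{q_{w_i}}\Big].
\]
Here $\Lambda_e$ is a subset of the endpoints of $e$, and $\iota(e,i)\in\{1,2\}$ numbers the two endpoints. Let $d_i\le\deg(i)$ be the number of sets $\Lambda_e$ that contain $i$. Let $f''$ be $f$ averaged over the labels of the vertices with $d_i=0$. Squaring $h$ and integrating over the documents first gives
\[
\E h^2=\E_w\Big[f''(w)^2\prod_{i:\,d_i\ge1}q_{w_i}^{1-d_i}\Big]
\le\norm f_2^2\prod_i(2N)^{\deg(i)-1}
=\norm f_2^2\,(2N)^{2e(G)-v(G)}.
\]
Lemma \ref{lem:fock} now completes the proof.
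\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
Take $n=c_0D/8$. Since $D\ge N^{2+\gamma}$, we have $\eta^2\le CD^{-\gamma/(2+\gamma)}\log D$. We can therefore fix $k=k(\gamma)$ so that $\eta^k\le CD^{-3}$. By Lemma \ref{lem:virtual}(ii), applied to each monomial of $F$,
\[
\norm{F-F^\sim}_n\le C\norm FD^{-3}.
\]
Substitution is a ring homomorphism, so $F^\sim=\sum_i[G_i,f_i]^\sim$. By Lemma \ref{lem:graph}, $\norm F_n$ satisfies the asserted bound.

We now pass from $\Pi_n$ to $P^{D-2}$. All monomials of $F$ have the same degree in $\zeta$, so the measures $FQ^j$ have disjoint supports for different $j$. Hence $\norm F_n=\E\|FQ^j\|$ with $j\sim{\rm Poisson}(n)$. The norm $\|FQ^j\|$ is nonincreasing in $j$, and $j\le2n$ with probability at least $\frac12$. Thus $\|FQ^j\|\le2\norm F_n$ for all $j\ge2n$.

Write $P=c_0Q+(1-c_0)P'$, with $P'$ a probability measure. By the binomial formula, $\|FP^{D-2}\|\le\E\|FQ^j\|$ with $j\sim{\rm Bin}(D-2,c_0)$. This $j$ is at least $2n$ except with probability $e^{-cD}$. Therefore $\|FP^{D-2}\|\le2\norm F_n+e^{-cD}\norm F$.
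\end{proof}

\section{Proof of Theorem \ref{thm:tv}}
\label{sec:proof_tv}

We use the notation of Section \ref{sec:graph_sums}. We may assume that $D/N^2$ exceeds a large constant, since otherwise (\ref{eq:tv}) is trivial. The two models share $q$, $B$, $m$ and the vectors $x_u$.

\paragraph{The perturbation.}
Let $\xi_1,\dots,\xi_N\in\RR^T$ have independent coordinates, with a fixed smooth even density supported on $[-\frac\delta4\sqrt{\kappa/T},\frac\delta4\sqrt{\kappa/T}]$. Set
\[
x_u^\xi=(1-\delta)x_u+\delta m+\xi_u-\sum_vq_v\xi_v,
\qquad
\nu_z(u)=q_u\ip{x_u^\xi}z.
\]
Then $\sum_uq_ux_u^\xi=m$, so $\sum_u\nu_z(u)=1$ whenever $\ip mz=1$. If $z$ is a convex combination of the columns of $J$ or of $J'$, then $|z|\le\kappa^{-1/2}$, and so
\begin{equation}
\label{eq:perturb}
\tfrac\delta2\,q_u\le\nu_z(u)-(1-\delta)(Bz)_u\le\tfrac{3\delta}2\,q_u.
\end{equation}
Define $\mu_t^\xi=\nu_{J_t}$ and $\mu_t'^\xi=\nu_{J'_t}$. By (\ref{eq:perturb}), these are probability distributions within $3\delta$ of $\mu_t$ and $\mu'_t$. From now on we write $x_u$ for $x_u^\xi$. These vectors are bounded by $C$.

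\paragraph{Interpolation.}
Given $\xi$ and $z$, the law of the pair counts of one document is
\begin{equation}
\label{eq:Phi}
\Phi(z)=\sum_s\prod_i\nu_z(s_i)\,Z_s=1+\sum_G\Big[G,\ \prod_{i\in V(G)}\ip{x_{w_i}}z\Big],
\end{equation}
where $G$ ranges over the nonempty graphs whose vertex set $V(G)$ is contained in $\{1,\dots,\ell\}$. Let $P_0=\E\Phi(z)$ and $P_1=\E\Phi(z')$. Set $\dot P=P_1-P_0$ and $P_\lambda=P_0+\lambda\dot P$. Then
\begin{equation}
\label{eq:interp}
2\,d_{TV}(\mathbb P,\mathbb P')=\norm{\E_\xi[P_1^D-P_0^D]}\le\int_0^1D\norm{\E_\xi[\dot PP_\lambda^{D-1}]}\,d\lambda.
\end{equation}
Fix $\lambda$ and write $P=P_\lambda$. This is the average of $\Phi$ over a mixture of the laws of $z$ and $z'$, and the mixture again has second moment $I$. By (\ref{eq:perturb}), $P\ge(\delta/2)^\ell Q$, so Proposition \ref{prop:graph} applies for every $\xi$.

Write $\dE\phi(z)=\E\phi(z')-\E\phi(z)$. This functional vanishes on polynomials of degree at most two. By (\ref{eq:Phi}), $\dot P$ is therefore a sum of graph sums with at least three vertices. Their functions $f$ are bounded by $C\Delta$ for three vertices, and by $C$ for more. The graphs with at least three edges are already small enough for Proposition \ref{prop:graph}. We will remove the graphs with two edges by an integration by parts in $\xi$.

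\paragraph{The terms with two edges.}
Define the following vectors of linear forms in $\tau$:
\[
y_u=\sum_vq_v\tau_{uv}x_v,\qquad\bar y=\sum_uq_uy_u,\qquad\tilde y_u=y_u-\bar y.
\]
There are $3\binom\ell3$ paths with two edges and $3\binom\ell4$ pairs of disjoint edges. So the part of $\dot P$ that is quadratic in $\tau$ is
\[
\dot P^{[2]}=3\tbinom\ell3\,\dE\sum_u\nu_z(u)\ip{y_u}z^2+3\tbinom\ell4\,\dE\Big(\sum_u\nu_z(u)\ip{y_u}z\Big)^2.
\]
The symmetry of $\tau$ gives $\sum_u\nu_m(u)\ip{y_u}z=\sum_u\nu_z(u)\ip{y_u}m$. Substitute $y_u=\tilde y_u+\bar y$, and use $\ip mz=\ip mm=1$. This yields $\ip{\bar y}z=\ip{\bar y}m+g_1(z)$, where
\[
g_1(z)=\sum_u\big(\nu_z(u)\ip{\tilde y_u}m-\nu_m(u)\ip{\tilde y_u}z\big)
\]
is linear in $z$. Hence $\ip{y_u}z=\ip{\bar y}m+g_1(z)+\ip{\tilde y_u}z$. Put $g_2(z)=\sum_u\nu_z(u)\ip{\tilde y_u}z$, which is quadratic in $z$. When we expand the two squares, every term that contains $\ip{\bar y}m$ has degree at most two in $z$, and is annihilated by $\dE$. So is $g_1^2$. We obtain
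\[
\dot P^{[2]}=3\tbinom\ell3\,\dE\Big[\sum_u\nu_z(u)\ip{\tilde y_u}z^2+2g_1g_2\Big]+3\tbinom\ell4\,\dE(g_1+g_2)^2.
\]
This is a quadratic form in the $\tilde y_u$ alone:
\begin{equation}
\label{eq:quadratic}
\dot P^{[2]}=\sum_uq_u\,\tilde y_u^\top H_u\tilde y_u+\sum_{u,v}q_uq_v\,\tilde y_u^\top H_{uv}\tilde y_v.
\end{equation}
Here $H_u=3\binom\ell3\dE[\ip{x_u}zzz^\top]$ is linear in $x_u$, with coefficients bounded by $C\Delta$. The matrix $H_{uv}$ is bilinear in $(x_u,x_v)$, with coefficients bounded by $C$. None of these coefficients depends on $\xi$.

\paragraph{Derivatives in $\xi$.}
Let $\nabla_u$ and $\dv_u$ denote the gradient and the divergence in $\xi_u$, and set
\[
\Gamma_u=\frac{\nabla_uP}{\ell(\ell-1)\,q_u}.
\]
We have $\partial x_v/\partial\xi_u=(1\{u=v\}-q_u)I$. In particular, $\sum_v|\nabla_u\nu_z(v)|\le Cq_u$. By the first expression in (\ref{eq:Phi}), each coordinate of $\Gamma_u$, and each of its derivatives in $\xi_u$, is a linear combination of the $Z_s$ with norm at most $C$.

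Differentiating the second expression in (\ref{eq:Phi}) shows that each coordinate of $\Gamma_u$ is also a sum of boundedly many graph sums over nonempty graphs. Their functions have one of the two forms
\begin{equation}
\label{eq:forms}
f(w)\qquad\text{or}\qquad f(w)\,1\{w_i=u\}/q_u,
\end{equation}
where $f$ is a polynomial in the vectors $x_{w_j}$ with bounded degree and coefficients. In both cases the norm $\norm\cdot_2$ is at most $Cq_u^{-1/2}\le C\sqrt N$.

The part of $P$ that is linear in $\tau$ is $\binom\ell2\sum_{u,v}q_uq_v\ip{x_u}{x_v}\tau_{uv}$. Its gradient in $x_u$ is $\ell(\ell-1)q_uy_u$. It follows that $\Gamma_u$ has no constant term, and that its linear part is exactly $\tilde y_u$.

\paragraph{The corrected term.}
Define
\[
V_u=\frac1{\ell(\ell-1)}\Big(H_u^\top\Gamma_u+\sum_vq_vH_{vu}^\top\Gamma_v\Big)
\]
and
\begin{align*}
F&=\dot PP-\sum_u\ip{V_u}{\nabla_uP}\\
&=\dot PP-\sum_uq_u\Gamma_u^\top H_u\Gamma_u-\sum_{u,v}q_uq_v\Gamma_u^\top H_{uv}\Gamma_v.
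\end{align*}
The measure $F$ is a linear combination of monomials $Z_sZ_{s'}$, and $\norm F\le C$. Each of its three parts is a sum of boundedly many graph sums with at least two edges. By (\ref{eq:quadratic}), the graph sums with exactly two edges cancel. The others are as follows.
\begin{itemize}
\item In $\dot PP$, each graph is a graph of $\dot P$, or a disjoint union of a graph of $\dot P$ and a graph of $P$. It has either three vertices and $|f|\le C\Delta$, or at least four vertices and $|f|\le C$.
\item In $\sum_uq_u\Gamma_u^\top H_u\Gamma_u$, each graph is a union of two graphs which are disjoint or share one vertex, and $|f|\le C\Delta$. One of the two graphs has at least two edges, so there are at least three vertices.
\item In $\sum_{u,v}q_uq_v\Gamma_u^\top H_{uv}\Gamma_v$, each graph is a disjoint union of two nonempty graphs. There are at least four vertices, and $|f|\le C$.
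\end{itemize}
In the last two cases we used that the second form in (\ref{eq:forms}) amounts to conditioning on $w_i=u$, and that the sum over $u$ with weights $q_u$ makes this label random again. All these graphs have at least three edges. By Proposition \ref{prop:graph}, uniformly in $\xi$,
\begin{align}
D\norm{FP^{D-2}}&\le CD\big(\Delta N^{-3/2}+N^{-2}\big)(N^2/D)^{3/2}+CD^{-2}\nonumber\\
&\le C\Big(\Delta\sqrt{N^3/D}+\sqrt{N^2/D}\Big).\label{eq:F_bound}
\end{align}

\paragraph{Integration by parts.}
We have
\[
(D-1)\ip{V_u}{\nabla_uP}P^{D-2}=\dv_u\big(V_uP^{D-1}\big)-(\dv_uV_u)P^{D-1}.
\]
Take the expectation over $\xi$, and move the divergence in the first term on the right to the density of $\xi$. Each partial derivative of this density has $L^1$ norm at most $C$. Therefore
\begin{equation}
\label{eq:ibp}
D\norm{\E_\xi\big[\ip{V_u}{\nabla_uP}P^{D-2}\big]}\le C\sup_\xi\ \max_{F'}\norm{F'P^{D-2}},
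\end{equation}
where $F'$ is either a coordinate of $V_u$ or $\dv_uV_u$.

Each such $F'$ is a linear combination of the $Z_s$ with $\norm{F'}\le C$, and is a sum of boundedly many graph sums over nonempty graphs. By (\ref{eq:forms}), those that come from $H_u^\top\Gamma_u$ have $\norm f_2\le C\Delta\sqrt N$. Those that come from $\sum_vq_vH_{vu}^\top\Gamma_v$ have $|f|\le C$. Differentiation in $\xi_u$ preserves both bounds, since it acts only on polynomials in boundedly many of the vectors $x_v$. A nonempty graph has at least two vertices and one edge. By Proposition \ref{prop:graph}, the right side of (\ref{eq:ibp}) is at most
\[
C\big(\Delta\sqrt N+1\big)\cdot N^{-1}\sqrt{N^2/D}=C\big(\Delta\sqrt N+1\big)/\sqrt D.
\]
The sum over the $N$ values of $u$ is at most $C(\Delta\sqrt{N^3/D}+\sqrt{N^2/D})$. Since
\[
\dot PP^{D-1}=FP^{D-2}+\sum_u\ip{V_u}{\nabla_uP}P^{D-2},
\]
this bound and (\ref{eq:F_bound}) control the integrand in (\ref{eq:interp}). This proves (\ref{eq:tv}). \qed

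\section{Proof of Theorem \ref{thm:minimax}}
\label{sec:proof_minimax}

The upper bound is Theorem \ref{thm:upper}. For the lower bounds, take $\theta\sim Dir(1,\dots,1)$, so that $\Theta=(I+\one\one^\top)/(T(T+1))$. Split $\mathcal X$ into $T$ blocks whose sizes differ by at most one. Let $\upsilon_t$ be the uniform distribution on block $t$, and let $A$ have columns
\[
\mu_t=\frac12\upsilon_t+\frac1{2T}\sum_{t'}\upsilon_{t'}.
\]
All entries of $A$ are of order $1/N$, and $NA^\top A\succeq cI$, with constants that depend only on $T$. Hence there are $\delta_0(T)>0$ and $\kappa_0(T)>0$ with the following property. Every matrix with unit column sums, whose entries are within $\delta_0/N$ of those of $A$, has entries of order $1/N$ and defines a model in $\mathcal L$ for all $\kappa\le\kappa_0$.

\paragraph{The term $\sqrt{N/D}$.}
This part is standard. Let $\eps=c_1\sqrt{N/D}$ with a small constant $c_1$, and choose $\lfloor N/2\rfloor$ disjoint pairs of tokens. Within each pair, move mass $\eps/N$ of $\mu_1$ from one token to the other, in either direction. This gives a hypercube of models in $\mathcal L$. The distance $\err$ between two of them is $4\eps/(TN)$ times their Hamming distance.

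For two neighboring models and any $\theta$, the $\chi^2$ divergence between the laws of one token is at most $C\eps^2/N$. The Kullback--Leibler divergence between the two corpora is thus at most $CD\ell\eps^2/N$, which is at most $1$ for small $c_1$. Assouad's lemma \cite[Theorem 2.12]{tsybakov} states that, in this situation, every estimator of the vertex has worst case expected Hamming error of the order of the dimension. Rounding an estimate of the topics to the nearest model of the hypercube at most doubles its error. Hence
\begin{equation}
\label{eq:lower1}
\mathcal R_{N,D}\ge c\sqrt{N/D}.
\end{equation}

\paragraph{The term $\sqrt{D/N^3}$.}
Let $D\ge N^{2+\gamma}$. Fix a small $\delta=\delta(T)$, and set
\[
\varphi=c_2\min\{1,\sqrt{D/N^3}\},
\]
where $c_2$ is a small constant. Since $T\ge3$, there is a plane in $\RR^T$ orthogonal to $\one$. Let $O$ be the rotation by the angle $\varphi$ in this plane, and let the second model have topics $A'=AO$ and the same Dirichlet weights. Since $O\Theta O^\top=\Theta$, the two models have the same $M$. We have $J'=JO$, and so $\Delta\le C\varphi$.

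Apply Theorem \ref{thm:tv}, with the perturbation constructed in Section \ref{sec:proof_tv}. The perturbed topic matrices are $A^\xi$ and $A^\xi O$. By (\ref{eq:perturb}), both define models in $\mathcal L$ when $\delta$ and $c_2$ are small. Moreover,
\[
d_{TV}(\mathbb P,\mathbb P')\le C(c_2+N^{-\gamma/2})\le\tfrac12
\]
when $c_2$ is small and $N$ is large.

The perturbation may be much larger than $\varphi$, so we still have to check that the two families of topics are separated. Let $\Lambda$ be the $T\times N$ matrix that sums the coordinates in each block. It does not increase $\ell_1$ norms, and so does not increase $\err$, which we now apply to the columns of matrices. Since $\E\xi=0$,
\[
\bar A:=\E\,\Lambda A^\xi=\tfrac{1-\delta}2\,I+g\one^\top
\]
for some vector $g$. Thus $\bar AO=\frac{1-\delta}2O+g\one^\top$, and $\err(\bar A,\bar AO)\ge c\varphi$. Each entry of $\Lambda A^\xi-\bar A$ is a linear combination of the independent vectors $\xi_u$ with coefficients $O(q_u)$. Its variance is at most $C\sum_uq_u^2\le C/N$.

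Let $\hat A$ be any estimator based on $\whM$. Its worst case risk is at least its average risk over either family. By the triangle inequality,
\begin{align*}
2\sup_{\mathcal L}\E\err
&\ge\E_{\mathbb P}\err(\Lambda\hat A,\bar A)+\E_{\mathbb P'}\err(\Lambda\hat A,\bar AO)-CN^{-1/2}\\
&\ge\big(1-d_{TV}(\mathbb P,\mathbb P')\big)\err(\bar A,\bar AO)-CN^{-1/2}\\
&\ge c\varphi-CN^{-1/2}.
\end{align*}
Since $\varphi\sqrt N\ge c_2N^{\min\{\gamma,1\}/2}$, the last term is negligible for large $N$. Hence
\begin{equation}
\label{eq:lower2}
\mathcal R_{N,D}\ge c\min\{1,\sqrt{D/N^3}\}\qquad\text{for }D\ge N^{2+\gamma}.
\end{equation}

The ratio of the second term of $r_{N,D}$ to the first is $D/N^2$. So (\ref{eq:lower1}) gives the theorem for $D\le N^2$, and gives it up to a factor $N^\gamma$ for $N^2<D<N^{2+\gamma}$. The bound (\ref{eq:lower2}) gives it for $D\ge N^{2+\gamma}$. \qed

\end{document}
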